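# Generic Divergence of Flow Matching with Sigmoid Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching learns a generative ODE by convex regression, so one expects it to avoid the training failures of adversarial models. Yang conjectured that, with sigmoid random features, gradient flow carries the generated distribution to any compactly supported target. We disprove this conjecture. Let the base distribution be the unit Gaussian or a specific $C^2$ bump on the unit ball, and let the ODE be solved exactly. For a Baire-generic pair of feature density and target, the population loss tends to its global minimum, while every probability measure on the support of the base is a weak limit point of the generated distributions. Memorization fails too. Fix the Gaussian base, a dimension $d\ge2$, and any data set with at least $d+1$ distinct points. For a generic feature density, every point mass is then a limit point. Both results also hold for gradient descent and for vanishing weight decay. The cause is an unbounded overshoot of least-squares fits by sigmoids, which builds thin barriers into the learned velocity field.

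## 1 Introduction

A generative model is trained on one quantity and judged on another. For the normalizing flow with stochastic interpolants [2, 3, 4], also called flow matching, the first is the $L^2$ error of a velocity field. The second is the distribution that this field generates.

Yang's framework for distribution learning [1] studies this model with a random feature velocity field. Training is then convex and the loss converges to its minimum. Three questions remain about the generated distribution $P_t$.

**1. Universal convergence.** For a general compactly supported target $P_*$, Corollary 7.3 of [1] bounds $W_2(P_*,P_t)$ by an expression containing a term $O(\epsilon t^{3/2})$. Yang conjectures that this term can be improved to $O(\epsilon)$, so that $P_t\to P_*$ for every such target.

**2. Memorization and mode collapse.** Section 5 of [1] proves for other models that long training reproduces the empirical distribution, and expects this to hold more widely. Mode collapse is treated there as a problem of non-convex models.

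**3. Generalization.** The rate $n^{-1/8}$ in [1] assumes that the optimal velocity field belongs to the random feature space. One would like to know when this holds.

We answer these questions as follows. Throughout, "generic" refers to Baire category, and the ODE is solved exactly.

1. Universal convergence fails. For either of two base distributions, and for a generic feature density and target, $P_t$ accumulates at every distribution on the support of the base (Theorem 4.1). With the compactly supported base, all hypotheses of the conjecture hold, and the feature distribution can be 99% Gaussian (Corollary 4.2).
2. Take the Gaussian base, $d\ge2$, and any data set with at least $d+1$ distinct points. For a generic feature density, the model collapses onto every point of $\mathbb R^d$ along some sequence of training times (Theorem 5.1).
3. For compactly supported distributions, the assumption behind the rate $n^{-1/8}$ can hold only when base and target are both point masses (Proposition 6.1).

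Sections 2 and 3 set up the model and the definitions. Sections 4–6 state the results, and Section 7 discusses their scope. Section 8 contains the proofs.

The closest earlier work falls into three groups.

**Stability of ODE samplers.** Wasserstein bounds for flow matching use the Lipschitz constant of the learned field in addition to its $L^2$ error [2, 5]. It is known that the $L^2$ error alone is insufficient. Li, Wei, Chi and Chen [6] show this for total variation. Zhou [7] builds accurate fields whose Euler schemes diverge in Wasserstein distance because of rare trajectories. Cont [8] identifies the regularity that the loss leaves uncontrolled. These bad fields are designed by hand, so they leave open whether training avoids them. Ours are produced by training, and they misplace almost all of the mass.

**Guarantees for trained models.** Anand, Wang and Soljačić [9] prove convergence for a network trained by gradient descent, with a truncated time interval and an Euler grid fixed before training. They also give an example with small empirical loss and large sampling error, in a dimension that grows with the sample size. In our examples the dimension is fixed, and the loss is the exact expectation.

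**Generic divergence.** Using Baire category to make one sequence approximate everything is classical in the theory of universal series [10]. Transporting points inside a moving convex set is the idea of Moreau's sweeping process [11]. Our contribution is to show that least-squares training can be forced to produce such a transport.

## 2 Model Overview

The base distribution $\mathbb P$ has density $p$ and support $\Omega$. We consider two cases.

- **(B)** $p(x)\propto(1-|x|^2)_+^3$, and $\Omega$ is the closed unit ball. This density is $C^2$ and compactly supported, as required in [1].
- **(G)** $\mathbb P$ is the unit Gaussian, and $\Omega=\mathbb R^d$.

Let $P_*\in\mathcal P_2(\Omega)$. Draw $X_0\sim\mathbb P$, $X_1\sim P_*$ and $\tau\sim U[0,1]$ independently, and put
$$Z=\big((1-\tau)X_0+\tau X_1,\ \tau\big),\qquad M=\mathrm{law}(Z),\qquad V_*(Z)=\mathbb E[X_1-X_0\mid Z].$$

Let $\sigma(u)=e^u/(1+e^u)$. For $\theta=(w,b)\in\mathbb R^{d+2}$, write $\sigma_\theta(z)=\sigma(w\cdot z+b)$. Given a feature distribution $\rho$ with finite second moment and $a\in L^2(\rho,\mathbb R^d)$, define
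$$V_a=\int a(\theta)\,\sigma_\theta\,d\rho(\theta),\qquad L(a)=\tfrac12\,\mathbb E\,\big|V_a(Z)-(X_1-X_0)\big|^2 .$$
The gradient in $L^2(\rho)$ is
$$\nabla L(a)(\theta)=\int (V_a-V_*)\,\sigma_\theta\,dM. \tag{1}$$

The field $V_a$ is bounded and Lipschitz. The generator $G_a$ is the time-one map of $\dot x=V_a(x,\tau)$, and the generated distribution is $P_a=G_a\#\mathbb P$. Gradient flow is $\dot a_t=-\nabla L(a_t)$ with $a_0=0$, and we write $P_t=P_{a_t}$.

Call $\rho$ *admissible* if it has a positive continuous density and $\int|\theta|^2d\rho\le1$. This is Assumption 3.2 of [1].

## 3 Framework

### 3.1 Training rule

To treat several optimizers together, consider the approximately stationary points of bounded norm:
$$\mathcal S_T(\rho,P_*)=\big\{a:\ \|a\|_{L^2(\rho)}\le T,\ \ \|\nabla L(a)\|_{L^2(\rho)}\le 1/T\big\}.$$

**Lemma 3.1.** *Let $\rho$ be admissible. Let $a_t$ be the gradient flow, the $t$-th iterate of gradient descent from $0$ with unit step, or the minimizer of $L(a)+\|a\|^2/(2t)$. Then $V_{a_t}\to V_*$ in $L^2(M)$, and $a_t\in\mathcal S_T$ whenever $t$ is large and $|T^2-t|\le1$.*

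**Definition 1.** A distribution $\nu$ is a *forced limit* of $(\rho,P_*)$ if there are $T_k\to\infty$ such that $P_{a_k}\to\nu$ weakly for every choice of $a_k\in\mathcal S_{T_k}(\rho,P_*)$.

For admissible $\rho$, a forced limit is a limit point of all three training rules.

### 3.2 Genericity

Let $\mathcal R$ be the set of smooth probability densities on $\mathbb R^{d+2}$ with second moment at most $1$. Give it the topology of locally uniform convergence of all derivatives. The moment bound prevents loss of mass. Hence $\mathcal R$ is closed in $C^\infty$ and is a Polish space, and convergence in $\mathcal R$ implies convergence in total variation.

The space $\mathcal P_2(\Omega)$ carries the metric $W_2$. A property is *generic* if it holds on a dense $G_\delta$ set. A generic $\rho\in\mathcal R$ is admissible, because positivity on a given closed ball is an open and dense condition.

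## 4 Training

### 4.1 Failure of universal convergence

**Theorem 4.1.** *Let $d\ge1$, and assume (B) or (G). For a generic pair $(\rho,P_*)\in\mathcal R\times\mathcal P_2(\Omega)$, every $\nu\in\mathcal P(\Omega)$ is a forced limit.*

For such a pair, the loss decreases to its minimum over all velocity fields. Yet $P_t$ comes arbitrarily close to every point mass in $\Omega$ at arbitrarily late times. By weak lower semicontinuity of $W_2$,
$$\limsup_{t\to\infty}W_2(P_*,P_t)\ \ge\ \sup_{y\in\Omega}W_2(P_*,\delta_y).$$
The right side is at least $1$ in case (B) and infinite in case (G). Case (B) therefore refutes the conjectured improvement of [1, Corollary 7.3].

The failure persists for targets with densities and for nearly Gaussian features.

**Corollary 4.2.** *Assume (B), and let $\rho_G=\mathcal N(0,I/(d+2))$ and $0<\eta<1$. There are an admissible $\rho\ge(1-\eta)\rho_G$ and an absolutely continuous target on $\Omega$ for which every $\nu\in\mathcal P(\Omega)$ is a forced limit.*

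### 4.2 The mechanism

A target is *simple* if it has the following form.

- In case (G), it is finitely supported.
- In case (B), it consists of finitely many atoms in $\Omega$ and a density on $\Omega$ that is bounded above and away from zero.

A *wall* is a function $\ell(x,\tau)=\mathbf n\cdot x-\gamma(\tau)$, with $|\mathbf n|=1$ and $\gamma$ affine. We use the same word for its zero set in $\mathbb R^d\times[0,1]$.

**Definition 2.** Walls $\ell_1,\dots,\ell_J$ are *pinned* to $P_*$ if the following hold.

- **(W1)** Each hyperplane $\{\ell_j(\cdot,0)=0\}$ meets $\operatorname{int}\Omega$.
- **(W2)** Each hyperplane $\{\ell_j(\cdot,1)=0\}$ contains exactly one atom $y_j$ of $P_*$, and the $y_j$ are distinct.
- **(W3)** If $i\neq j$ and $\mathbf n_i=\pm\mathbf n_j$, then walls $i$ and $j$ are disjoint.

A *channel* is a compact subset of $\operatorname{int}\Omega\times[0,1]$ of the form
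$$\mathcal C=\{(x,\tau)\in\mathbb R^d\times[0,1]:\ \ell_j(x,\tau)\le0\ \text{ for all } j\in I\}.$$
We require that it miss the walls $j\notin I$, and that its slices $\mathcal C_0,\mathcal C_1$ at times $0,1$ have nonempty interiors.

**Proposition 4.3 (Trapping).** *Let the walls be pinned to a simple target. There are finitely supported positive measures $\pi_T$ on $\mathbb R^{d+2}$ with*
$$\int(1+|\theta|^2)\,d\pi_T\to0,\qquad \operatorname{dist}(0,\operatorname{sprt}\pi_T)\to\infty\qquad(T\to\infty)$$
*and with the following property.*

*Let $\rho_0$ be a probability density with finite moments of all orders, compactly supported in case (G). Let $\mathcal C$ be a channel and $E\subset\operatorname{int}\mathcal C_0$ a compact set. Then, for all large $T$ and every probability measure $\rho=\rho'+\pi_T$ with $0\le\rho'\le\rho_0$,*
$$G_a(E)\subseteq\mathcal C_1\qquad\text{for all }a\in\mathcal S_T(\rho,P_*).$$

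The proof has three ingredients. First, the atom at the end of a wall makes the flux across parallel hyperplanes jump, which leaves a residual that the smooth features cannot remove. Second, a cascade of steeper and steeper sigmoids fits this residual and roughly triples its pointwise size at each level. Third, the resulting spike points into the channel and is too strong for trajectories to cross, although it is too thin to affect the loss.

## 5 Memorization

Training on a data set means taking $P_*$ to be its empirical distribution. Here no genericity is needed in the target.

**Theorem 5.1.** *Assume (G) and $d\ge2$. Fix any finitely supported $P_*$ with at least $d+1$ atoms. For a generic $\rho\in\mathcal R$, every point mass $\delta_y$, $y\in\mathbb R^d$, is a forced limit.*

In particular, $P_t$ does not converge to the empirical distribution. Total mode collapse recurs throughout training, including collapse onto points far from the data. The generic set of feature densities may depend on the data set.

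## 6 Generalization Error

Theorems 6.5 and 6.6 and Proposition 7.2 of [1] assume that $V_*$ is a random feature function, and hence continuous. The next observation explains why they do not conflict with Theorem 4.1. Boundary irregularity of $V_*$ on bounded domains is studied in [12].

**Proposition 6.1.** *Let $\mathbb P$ and $P_*$ be any compactly supported distributions, not both point masses. Then $V_*$ has no version that is continuous on $\operatorname{sprt}M$.*

So those results apply to no base distribution with a density.

## 7 Discussion

Convexity of the flow matching loss does not make the generated distribution converge, and the implicit bias of gradient methods does not repair this. A convergence theorem for all targets needs a stronger hypothesis on the features than admissibility, or a different loss or sampler.

The results have the following limits.

- **Specific features.** Genericity says nothing about an individual $\rho$. Universal convergence for exactly Gaussian features remains open.
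- **Other samplers.** The barriers are thin, and a fixed-step solver may step over them. The proof also uses the loss up to $\tau=1$. Our results are therefore consistent with [9].
- **Early stopping.** We exhibit bad training times. Good ones can also exist, and in Theorem 4.1 the target itself is a limit point.

## 8 Proofs

### 8.1 Approximately stationary points

*Proof of Lemma 3.1.* Let $\Phi a=V_a$. The operator $K=\Phi\Phi^*$ on $L^2(M,\mathbb R^d)$ is compact and has norm at most $1$. It is injective, because random feature functions are dense in $L^2(M,\mathbb R^d)$ for admissible $\rho$ [1, Lemma 9.1].

Let $\lambda_i\in(0,1]$ be its eigenvalues and $v_i$ the coefficients of $V_*$. The residual $V_*-V_{a_t}$ has coefficients $r_iv_i$, where $r_i$ equals $e^{-t\lambda_i}$, $(1-\lambda_i)^t$ or $(1+t\lambda_i)^{-1}$. Moreover,
$$\frac{\|a_t\|^2}{t}=\sum_i v_i^2\,\frac{(1-r_i)^2}{t\lambda_i},\qquad t\,\|\nabla L(a_t)\|^2=\sum_i v_i^2\,t\lambda_ir_i^2 .$$
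The multipliers of $v_i^2$ in these sums, and $r_i^2$ itself, are uniformly bounded and tend to $0$ for each $i$. Dominated convergence gives the claim. ∎

For a weakly open set $O\subset\mathcal P(\mathbb R^d)$, let $\mathcal G_T(O)$ be the set of pairs $(\rho,P_*)$ such that $P_a\in O$ for all $a\in\mathcal S_T(\rho,P_*)$. Here $\rho$ ranges over all probability measures with second moment at most $1$.

**Lemma 8.1.** *The set $\mathcal G_T(O)$ is open for weak convergence of $\rho$ and $W_2$ convergence of $P_*$.*

*Proof.* Suppose that $(\rho_k,P^k)\to(\rho,P_*)$, and that $a_k\in\mathcal S_T(\rho_k,P^k)$ generate distributions outside $O$.

The vector measures $a_k\rho_k$ have total variation at most $T$, of which at most $T/R$ lies outside the ball of radius $R$. A subsequence therefore converges weakly. Its limit $\mu$ satisfies $|\int f\cdot d\mu|\le T\|f\|_{L^2(\rho)}$ for bounded continuous $f$. Thus $\mu=a\rho$ with $\|a\|\le T$.

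The fields $V_{a_k}$ are bounded by $T$ and are $T$-Lipschitz. They converge to $V_a$ pointwise, hence locally uniformly. By Grönwall's inequality the generators converge pointwise, so $P_a\notin O$.

Finally, couple the targets so that $X_1^k\to X_1$ in $L^2$. The gradients are uniformly bounded continuous functions of $\theta$ and converge locally uniformly, so their norms converge. Hence $a\in\mathcal S_T(\rho,P_*)$, and $(\rho,P_*)\notin\mathcal G_T(O)$. ∎

### 8.2 Overshoot of least squares

Consider a finite-dimensional space of continuous, exponentially decaying functions on $[0,\infty)$. Its *fit of $1$* is the element $\phi$ such that $\int_0^\infty(1-\phi)g\,du=0$ for every $g$ in the space.

**Lemma 8.2.** *There are decreasing sigmoids $\psi_i(u)=\sigma(-\omega_iu-b_i)$, $i=1,2$, and constants $q\ge4$, $c>0$ with the following property. For every even $D\geq2$, the functions $\psi_i(q^ku)$, $0\le k<D$, have Gram matrix at least $cq^{-D}I$ in $L^2(0,\infty)$. Their fit $\phi_D$ of $1$ satisfies*
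$$\phi_D(0)\le1-2^D.$$

*Proof.* **One level.** Let $g(u)=ue^{-u}+2e^{-2u}$. On $(0,\infty)$ we have $\int g=2$, $\int ge^{-u}=11/12$ and $\int g^2=61/36$. It follows that
$$1+20e^{-u}-12g(u)$$
is orthogonal to $e^{-u}$ and to $g$. This residual equals $-3$ at $u=0$.

Under the norm $\sup_{u\ge0}e^{u/2}|f(u)|$, the residual at $0$ depends continuously on a basis. In this norm,
$$g=\lim_{h\downarrow0}\frac1h\Big(e^{-(1-h)u}-\frac{e^{-u}}{1+2he^{-u}}\Big),\qquad e^{-(1-h)u}=\lim_{b\to\infty}e^b\sigma\big(-(1-h)u-b\big).$$
The function $e^{-u}/(1+2he^{-u})$ is a multiple of a decreasing sigmoid, and it tends to $e^{-u}$.

Choosing $h$ small and then $b$ large gives a linearly independent pair $\psi=(\psi_1,\psi_2)^\top$ with
$$\kappa:=1-\psi(0)^\top\Gamma^{-1}\bar\psi<-\tfrac52,\qquad\text{where }\ \Gamma=\int_0^\infty\psi\psi^\top,\quad\bar\psi=\int_0^\infty\psi .$$

**Many levels.** The Gram matrix of the functions $q^{k/2}\psi(q^ku)$ has diagonal blocks $\Gamma$ and off-diagonal blocks $O(q^{-|j-k|/2})$. For large $q$ this gives the Gram bound.

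Write $\phi_D=\sum_{k<D}\beta_k\cdot\psi(q^ku)$, and put $r_k=1-\sum_{j<k}\beta_j\cdot\psi(0)$ for $0\le k\le D$. The matrix $\int_0^\infty\psi(v)\psi(q^lv)^\top dv$ is $O(q^{-l})$ for $l>0$. For $l<0$ it equals $\bar\psi\,\psi(0)^\top+O(q^{-|l|})$. The normal equations therefore give
$$\beta_k=\Gamma^{-1}\bar\psi\,r_k+e_k,\qquad r_{k+1}=\kappa r_k-\psi(0)\cdot e_k,\qquad |e_k|\le C\sum_{j\ne k}q^{-|j-k|}|\beta_j| .$$

Use the norm $\|x\|_*=\max_k2^{-k}|x_k|$. Then $\|e\|_*\le(C/q)\|\beta\|_*$. For large $q$, independently of $D$, we get $\|\beta\|_*\le C\|r\|_*$ and
$$2^{-k}|r_{k+1}-\kappa r_k|\le (C/q)\,\|r\|_*\le\tfrac12\|r\|_* . \tag{2}$$
If the maximum defining $\|r\|_*$ were attained at some $k<D$, then (2) would give $|r_{k+1}|>2|r_k|$, a contradiction. So it is attained at $k=D$, and $|r_D|\ge2^D|r_0|=2^D$.

For fixed $D$, the number $r_D$ is continuous in $q$ and never vanishes on this range of $q$. By (2), it tends to $\kappa^D>0$ as $q\to\infty$. Hence $1-\phi_D(0)=r_D\ge2^D$. ∎

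### 8.3 The interpolant near a wall

Fix a simple target and pinned walls. A *segment* is a line segment from $(x_0,0)$ to $(x_1,1)$, with $x_0\in\Omega$ and $x_1\in\operatorname{sprt}P_*$.

Fix one wall $\ell=\ell_j$, with normal $\mathbf n$ and atom $y$ of mass $\vartheta$. For a function $g$, let $R_g$ be the density of the measure $\ell\#(gM)$ on $\mathbb R$. Put $m=R_1$.

**Lemma 8.3.** *The following hold for small $u\neq0$.*

(a) *For $\pm u>0$, we have $m(u)=m_0\log(1/|u|)+m_\pm+O(|u|^{1/2})$, where $m_0>0$.*

(b) *Let $g=\mathbf 1_{\ell_i<0}$ with $i\ne j$, or let $g$ be $C^1$ with $|g|+|\nabla g|\le e^{|x_0|^2/4}$ along every segment. Then*
$$R_g(u)=\lambda m(u)+\lambda'+O(|u|^{1/2}).$$
*The constants $\lambda,\lambda'$ and the implied constant are bounded uniformly in $g$.*

(c) *For some vectors $\lambda,\lambda'$, we have $R_{V_*}(u)=\lambda m(u)+\lambda'-\vartheta\,\mathbf n\,\mathbf 1_{u>0}+O(|u|^{1/2})$.*

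(d) *For $i\ne j$, the pair $(\ell_i,\ell_j)$ has a bounded joint density under $M$ near $(0,0)$.*

*Proof.* If $\mathbf n_i=\pm\mathbf n$, the claims about $\ell_i$ follow at once from (W3). So assume otherwise.

Put $v=\ell(x_0,0)$ and $e=\ell(x_1,1)$. Along the segment, $\ell=(1-\tau)v+\tau e$. Hence
$$R_g(u)=\int_0^1\!\!\int\frac{1}{1-\tau}\,Q_g\Big(\frac{u-\tau e}{1-\tau},\tau,x_1\Big)\,dP_*(x_1)\,d\tau, \tag{3}$$
where
$$Q_g(v,\tau,x_1)=\int_{\ell(x_0,0)=v}g\big((1-\tau)x_0+\tau x_1,\tau\big)\,p(x_0)\,d\mathcal H^{d-1}(x_0).$$
For $g$ as in (b), we have $|Q_g|\le Ce^{-v^2/4}$, and $Q_g$ is uniformly Lipschitz in $v$. For the indicator, the Lipschitz bound holds because the domain of integration is a half-hyperplane whose edge moves at bounded speed in $v$.

**The rest of the target.** Under $P_*-\vartheta\delta_y$, the law of $e$ is a bounded density plus finitely many atoms away from $0$. For small $u$, its contribution to the inner integral in (3) is therefore bounded uniformly in $\tau$. By the Lipschitz bound, this contribution changes by at most
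$$C\min\{1,\ |u|/(1-\tau)^2\} \tag{4}$$
between $0$ and $u$. Integrating in $\tau$ gives a constant plus $O(|u|^{1/2})$.

**The atom $y$.** Here $e=0$. For $g=1$ the contribution is $\vartheta\int_{|u|}^\infty Q_1(\pm v)\,dv/v$. The function $Q_1$ is the density of $\ell(X_0,0)$, which is Lipschitz and is positive at $0$ by (W1). This proves (a).

For (b), put $\lambda=g(y,1)$. Along a segment ending at $y$,
$$|g-\lambda|\le C(1-\tau)(1+|x_0|)\,e^{|x_0|^2/4}.$$
For the indicator, this uses $\ell_i(y,1)\ne0$, which follows from (W2). Thus $|Q_{g-\lambda}(v,\tau,y)|\le C(1-\tau)$. The estimate (4) now applies to the atom too, and $R_{g-\lambda}$ is a constant plus $O(|u|^{1/2})$.

**Proof of (c).** Let $\Pi$ be the projection onto $\mathbf n^\perp$. Decompose
$$X_1-X_0=(\gamma'\mathbf n+\Pi y)-\Pi X_0+\Pi(X_1-y)+(e-v)\,\mathbf n .$$
The first term contributes $\lambda m$. The second contributes zero, by radial symmetry of $\mathbb P$. The third vanishes on the atom, so (4) applies to it.

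For the last term, use $\int_0^1(e-v)\varphi((1-\tau)v+\tau e)\,d\tau=\int_v^e\varphi$. Its contribution is $\mathbf n$ times
$$\Pr(v<u)-\Pr(e<u)=\text{const}-\vartheta\mathbf 1_{u>0}+O(|u|).$$

**Proof of (d).** Condition on $\tau$. For $\tau\le1/2$, use the bounded two-dimensional marginals of $X_0$. For $\tau>1/2$, the density part of $P_*$ also has bounded two-dimensional marginals. No atom lies on both walls, so near $(0,0)$ each atom contributes at most $C(1-\tau)^{-2}e^{-c/(1-\tau)^2}$. ∎

### 8.4 Proof of Proposition 4.3

We write $X=\tilde O(Y)$ if $|X|\le C_\delta T^\delta Y$ for every $\delta>0$ and all large $T$. The constants are uniform in $\rho'$ and in $a\in\mathcal S_T$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

**Step 1: the added features.** Put $\epsilon=T^{-1/20}$. Let $D$ be the largest even integer with $q^D\le\epsilon^{-1/10}$.

For each wall, take the constants of Lemma 8.3(a) and choose $\xi\in(0,1)$ with
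$$m_0\Big[(1-\xi)\log\frac{1-\xi}{\xi}-1\Big]+(1-\xi)(m_--m_+)=0 .$$
A root exists, because the left side tends to $+\infty$ as $\xi\to0$ and to $-m_0$ as $\xi\to1$.

Put $s=-\xi\epsilon$, $s'=(1-\xi)\epsilon$ and $\bar m=m_0\log(1/|s|)+m_-$. Then $\bar m\asymp\log T$. The choice of $\xi$ makes the average of $m$ over $[s,s']$ agree with its value at the left end:
$$\frac1\epsilon\int_s^{s'}m=\bar m+O(\epsilon^{1/2}),\qquad m(u)=\bar m+O(\epsilon^{1/2})\quad\text{for }|u-s|\le\epsilon^{3/2}. \tag{5}$$

Let $u_k=s-k\epsilon^4$ for $0\le k\le N=\lceil\epsilon^{-3}\rceil$. We use two families of decreasing sigmoids in the variable $u=\ell(x,\tau)$:

- the steps $S_v(u)=\sigma(\epsilon^{-5}(v-u))$, for $v\in\{s',u_0,\dots,u_N\}$;
- the cascade $\psi_i(q^k(u-s)/\epsilon^2)$, for $i=1,2$ and $0\le k<D$, which we list as $g_1,\dots,g_{2D}$.

Let $\pi_T$ give mass $\epsilon^{14}$ to each of these features, for every wall. There are $O(\epsilon^{-3})$ features, and their parameter norms lie between $c\epsilon^{-2}$ and $C\epsilon^{-5}$. This proves the two limits claimed for $\pi_T$.

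Now let $a\in\mathcal S_T$ and $V=V_a$. Convexity gives $L(a)\le L(0)+\langle\nabla L(a),a\rangle\le L(0)+1$. Together with (1) and the gradient bound, this yields
$$\|V\|_{L^2(M)}=O(1),\qquad\Big|\int(V-V_*)\,\sigma_\theta\,dM\Big|\le\epsilon^{13}\quad\text{for }\theta\in\operatorname{sprt}\pi_T. \tag{6}$$

Decompose
$$V=U+\sum_jF_j(\ell_j),\qquad U=\int a\,\sigma_\theta\,d\rho'.$$
By Cauchy–Schwarz, $|\nabla^kU|\le C_kT$ for every $k\ge0$. The coefficients of each $F_j$ have total size at most $T$. Up to a uniformly negligible error,
$$F_j(u)=h_j\mathbf 1_{u<0}+f_j(u),$$
where $h_j=F_j(-\infty)$ and $f_j$ is supported in $[-3\epsilon,3\epsilon]$.

**Step 2: the field away from the walls.** We claim that
$$\begin{gathered}|U|+|\nabla U|=\tilde O\big(e^{|x_0|^2/4}\big)\ \text{ along every segment},\\ U=\tilde O(1)\ \text{ on compact subsets of }\Omega\times[0,1],\\ h_j=\tilde O(1),\qquad\|f_j\|_{L^1}=\tilde O(\epsilon^{1/2}).\end{gathered} \tag{7}$$

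*A local estimate.* Let $r=T^{-\delta}$ with $0<\delta<1/20$. Suppose that $M$ has density at least $\omega\in(0,1]$ on a ball of radius $r$ lying within distance $r\log^5T$ of a point $z$. By a volume count, this ball contains a ball $B$ of radius $cr$ that misses all the slabs $\{|\ell_j|\le3\epsilon\}$.

On $B$, the field $V$ equals $U$ plus a constant, up to a negligible error. Replace $U$ by its Taylor polynomial at $z$ of a fixed degree $k>1/\delta$. The error on $B$ is $O(T(r\log^5T)^{k+1})=o(1)$. By (6), the resulting polynomial has $L^2(B)$ norm $O(\omega^{-1/2})$. Rescaling, and using the equivalence of norms on polynomials of degree $k$, gives
$$|\nabla U(z)|\le C_\delta\,T^{(d+2)\delta}\,\omega^{-1/2}.$$

*The gradient of $U$.* In case (B), the density of $M$ at $(x,\tau)$ with $|x|\le1-r$ is at least
$$c\int_{|v|\le r/2}p(x-\tau v)\,dv\ge c'r^{d+3}.$$
Since $\delta$ is arbitrary, $\nabla U=\tilde O(1)$ on all of $\Omega\times[0,1]$.

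In case (G), let $z$ lie on a segment with $|x_0|\le\log T$. Center the ball on this segment, at the nearest time in $[r\log^3T,\,1-r\log^3T]$. Every point of the ball lies on a segment with the same endpoint, whose starting point is within $O(\log^{-2}T)$ of $x_0$. We may therefore take $\omega=ce^{-|x_0|^2/2}$, which gives $\nabla U=\tilde O(e^{|x_0|^2/4})$. For $|x_0|>\log T$, the first line of (7) follows directly from $|U|+|\nabla U|\le CT$.

*The constants.* Integrate $\nabla U$ back along the segment and then radially at time $0$. This gives the first line of (7) for $U-U(0,0)$.

The walls are distinct and, by (W1), each meets $\operatorname{int}\Omega\times(0,1)$. So the functions $1,\mathbf 1_{\ell_1<0},\dots,\mathbf 1_{\ell_J<0}$ are linearly independent on some fixed finite union of closed balls in this set that misses the walls. The density of $M$ is bounded below there. Thus (6) gives $U(0,0)=\tilde O(1)$ and $h_j=\tilde O(1)$.

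*Times near $1$.* The second line of (7) is now proved, except in case (G) for times near $1$. Fix $x$ in a compact set and a small $\eta>0$. Since $\rho_0$ has compact support, each component of $U(x,\cdot)$ is holomorphic and bounded by $T$ on a disc about $1-\eta$, of a fixed small radius. On the left radius of this disc it is $\tilde O(1)$.

We use the two-constants theorem [13, Theorem 4.3.7]. It says that a holomorphic function bounded by $M_2$ on a bounded domain, and by $M_1$ on a part of the boundary with harmonic measure $1-\omega$ at a point, has modulus at most $M_1^{1-\omega}M_2^{\omega}$ at that point. Applied to the disc slit along its left radius, it gives $U(x,\tau)=\tilde O(T^{\omega(\eta)})$ for $1-\eta\le\tau\le1$. The tip of the slit is a regular boundary point, so $\omega(\eta)\to0$ as $\eta\to0$. This proves the second line of (7).

*The functions $f_j$.* We have $\|U\|_{L^2(M)}=\tilde O(1)$. Indeed, use the first line of (7) when $|x_0|\le\log T$, and $|U|\le T$ otherwise. By (6), $\sum_jf_j(\ell_j)$ has $L^2(M)$ norm $\tilde O(1)$. On the other hand, Lemma 8.3(a) and (d) give
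$$\Big\|\sum_jf_j(\ell_j)\Big\|_{L^2(M)}^2\ge\sum_j\|f_j\|_{L^2}^2-C\Big(\sum_j\|f_j\|_{L^1}\Big)^2\ge(1-C'\epsilon)\sum_j\|f_j\|_{L^2}^2 .$$
Since $f_j$ is supported in an interval of length $6\epsilon$, Cauchy–Schwarz completes the proof of (7).

**Step 3: reduction to one variable.** Fix a wall and drop its index. Let $H=R_{V_*-V+F(\ell)}/m$. This is the conditional mean, given $\ell$, of what $F$ has to fit. By Lemma 8.3 and (7),
$$H(u)=\lambda+\frac{\lambda'-\vartheta\,\mathbf n\,\mathbf 1_{u>0}}{m(u)}+\tilde O(\epsilon^{1/2})\quad\text{for }|u|\le3\epsilon,\qquad\lambda,\lambda'=\tilde O(1). \tag{8}$$

We change the spanning set of the added features. Put
$$\chi_0=S_{s'}-S_s,\qquad\chi_k=S_{u_{k-1}}-S_{u_k}\ \ (1\le k\le N),\qquad\tilde g_l=g_l-S_{u_N}-\sum_{k=1}^Ng_l(u_k)\chi_k .$$
The $\chi_k$ are nonnegative smoothed indicators, and $S_{u_N}+\sum_{k\ge1}\chi_k=S_s$. Each $g_l$ has Lipschitz constant $O(\epsilon^{-21/10})$, the grid has mesh $\epsilon^4$, and $(1-g_l)S_{u_N}$ is negligible. Hence, uniformly on $\mathbb R$,
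$$\tilde g_l=(1-S_s)\,g_l+O(\epsilon^{19/10}). \tag{9}$$

All the functions $\chi_k$ and $\tilde g_l$ are negligible outside $[-3\epsilon,3\epsilon]$. Each is a combination of $O(\epsilon^{-3})$ features with bounded coefficients. So (6) gives
$$\int_{-3\epsilon}^{3\epsilon}(H-F)\,\varphi\,m\,du=O(\epsilon^{10})\qquad\text{for }\varphi\in\{\chi_k,\tilde g_l\}. \tag{10}$$

Expand $F=hS_{u_N}+\sum_{k=0}^N\alpha_k\chi_k+\sum_l\beta_l\tilde g_l$, and let $Y=1+\max\{|\alpha_k|,|\beta_l|\}$. By (9),
$$F=hS_{u_N}+\sum_{k=0}^N\alpha_k\chi_k+(1-S_s)\sum_l\beta_lg_l+\tilde O(\epsilon^{19/10}Y). \tag{11}$$
In particular $F=\tilde O(Y)$, since $D=O(\log T)$.

**Step 4: solving the normal equations.**

*The small cells.* For $k\ge1$, (11) gives
$$|F-\alpha_k|\le\tilde O(Y)(1-\chi_k)+\tilde O(\epsilon Y).$$
We have $\int\chi_k=\epsilon^4$ and $\int\chi_k(1-\chi_k)=O(\epsilon^5)$. Also $m\asymp\log T$ on $\{|u-u_k|\le2\epsilon^4\}$, outside which $\chi_k$ is negligible. Since $H=\tilde O(1)$, testing (10) with $\chi_k$ gives
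$$\alpha_k=\tilde O(1)+\tilde O(\epsilon Y). \tag{12}$$

*The large cell.* We have $\int_s^\infty g_l=O(\epsilon^2)$. So (11) gives $\int_{-3\epsilon}^{3\epsilon}|F-\alpha_0|\chi_0m=\tilde O(\epsilon^2Y)$. Test (10) with $\chi_0$, and use (5) and (8):
$$\alpha_0=\lambda+\frac{\lambda'-(1-\xi)\vartheta\,\mathbf n}{\bar m}+\tilde O(\epsilon^{1/2}Y). \tag{13}$$
The unknown vectors $\lambda,\lambda'$ now cancel near $s$. For $|u-s|\le\epsilon^{3/2}$,
$$H(u)-\alpha_0=\zeta\,\mathbf n+\tilde O(\epsilon^{1/2}Y),\qquad\zeta=\frac{(1-\xi)\vartheta}{\bar m}\asymp\frac1{\log T}. \tag{14}$$

*The cascade.* By (9), replacing $\tilde g_l$ in (10) by $g_l\mathbf 1_{[s,s+\epsilon^{3/2}]}$ costs $\tilde O(\epsilon^{29/10}Y)$. On this interval, (11) shows that $F=\alpha_0+\sum_{l'}\beta_{l'}g_{l'}$ up to an $L^1$ error $\tilde O(\epsilon^3Y)$. Using (5) and (14), we obtain
$$\int_s^\infty\Big(\zeta\,\mathbf n-\sum_{l'}\beta_{l'}g_{l'}\Big)g_l\,du=\tilde O(\epsilon^{5/2}Y).$$

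By Lemma 8.2, the Gram matrix of this system is at least $c\epsilon^{21/10}I$. The coefficients $\beta_l^*$ of $\phi_D$ are $\tilde O(\epsilon^{-1/10})$, by the same lemma. Therefore
$$\beta_l=\zeta\beta_l^*\,\mathbf n+\tilde O(\epsilon^{2/5}Y). \tag{15}$$

*Conclusion.* Equations (12), (13) and (15) give $Y\le\tilde O(\epsilon^{-1/10})+\tilde O(\epsilon^{2/5})Y$. Thus $Y=\tilde O(\epsilon^{-1/10})$. It follows that all $\alpha_k=\tilde O(1)$, and that
$$\sum_l\beta_lg_l(u)=\zeta\,\phi_D(0)\,\mathbf n+o(1)\qquad\text{for }|u-s|\le\epsilon^4 .$$
For $u<s-\epsilon^4$, the factor $1-S_s$ is negligible. So (11) becomes
$$F(u)=-A\,\sigma\big(\epsilon^{-5}(u-s)\big)\,\mathbf n+\tilde O(1)\qquad\text{for all }u\le s+\epsilon^4, \tag{16}$$
where $A=-\zeta\phi_D(0)$. Lemma 8.2 gives $A\ge\zeta(2^D-1)$. Hence $T^{c_1}\le A\le T$ for some $c_1>0$ and all large $T$.

**Step 5: trajectories stay in the channel.** Restore the wall indices. For $j\in I$, put
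$$\varsigma_j=\log\big(1+e^{\epsilon^{-5}(\ell_j-s_j)}\big),\qquad w_j=A_j\,\sigma\big(\epsilon^{-5}(\ell_j-s_j)\big)=A_j(1-e^{-\varsigma_j}).$$
Let $\mathcal E=\sum_{j\in I}A_j\varsigma_j$, $W=\sum_{j\in I}w_j$ and $A_*=\min_{j\in I}A_j$.

If $\mathcal E\le A_*$, then every $\varsigma_j\le1$. Hence $\ell_j\le s_j+\epsilon^5<0$ for $j\in I$, and the point lies in $\mathcal C$. The other walls are at positive distance from $\mathcal C$. By (7) and (16), at such a point
$$V=-\sum_{j\in I}w_j\mathbf n_j+\tilde O(1).$$
Along a trajectory through this point,
$$\epsilon^5\frac{d\mathcal E}{d\tau}=\sum_{j\in I}w_j(\mathbf n_j\cdot V-\gamma_j')=-\Big|\sum_{j\in I}w_j\mathbf n_j\Big|^2+\tilde O(W). \tag{17}$$

Join an interior point of $\mathcal C_0$ to an interior point of $\mathcal C_1$ by a straight path $x^\circ(\tau)$. Then $\ell_j(x^\circ(\tau),\tau)\le-2c$ for all $j\in I$ and some $c>0$. For each $j\in I$, either $\ell_j(x,\tau)\le-c$ and $w_j$ is negligible, or $\mathbf n_j\cdot(x-x^\circ(\tau))\ge c$. Since $\mathcal C$ is bounded, this gives $|\sum w_j\mathbf n_j|\ge c'W-1$.

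On the level set $\{\mathcal E=A_*\}$ we have $1-e^{-\varsigma_j}\ge\varsigma_j/2$, so $W\ge A_*/2\ge T^{c_1}/2$. There (17) is negative for large $T$. Trajectories from $E$ start with negligible $\mathcal E$, so they never reach this level. They therefore end in $\mathcal C_1$. ∎

### 8.5 Generic divergence

We first record how Proposition 4.3 is used. Let $P_*$ be simple and $O$ weakly open. Suppose that there are pinned walls, finitely many channels $\mathcal C^i$, and compact sets $E_i\subset\operatorname{int}\mathcal C^i_0$ such that, for every measurable map $G$,
$$G(E_i)\subseteq\mathcal C^i_1\ \text{ for all }i\quad\Longrightarrow\quad G\#\mathbb P\in O. \tag{18}$$

Then, for each $k$, the densities $\rho\in\mathcal R$ with $(\rho,P_*)\in\bigcup_{T\ge k}\mathcal G_T(O)$ are dense in $\mathcal R$.

To see this, let $\rho_0\in\mathcal R$ have compact support and second moment less than $1$. Such densities are dense. For large $T$, the measure $(1-|\pi_T|)\rho_0+\pi_T$ has second moment less than $1$. By Proposition 4.3, it forms with $P_*$ a pair in $\mathcal G_T(O)$. By Lemma 8.1, this remains true when the atoms of $\pi_T$ are replaced by narrow enough smooth bumps. The bumps escape to infinity, so the resulting densities converge to $\rho_0$ in $\mathcal R$.

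*Proof of Theorem 4.1.* Let $O$ range over those members of a countable base of $\mathcal P(\mathbb R^d)$ that meet $\mathcal P(\Omega)$. By Lemma 8.1 and Baire's theorem, it suffices to show that each set $\bigcup_{T\ge k}\mathcal G_T(O)$ is dense in $\mathcal R\times\mathcal P_2(\Omega)$.

The set $O$ contains a measure $\sum_i\nu_i\delta_{z_i}$ with finitely many atoms and all $\nu_i>0$. We may assume that the $z_i$ lie in $\operatorname{int}\Omega$ and have strictly increasing first coordinates. For a small $\eta>0$, make the following choices.

1. Choose disjoint compact intervals $I_1<I_2<\cdots$, interior to the projection of $\Omega$ on the first axis, with $\mathbb P(e_1\cdot x\in I_i)>\nu_i-\eta$.
2. Choose a polytope $Q\subset\operatorname{int}\Omega$ with $\mathbb P(Q)>1-\eta$, whose interior contains all the $z_i$ and all the sets $I_ie_1$.
3. Choose a basis of unit vectors $v_1,\dots,v_d$ so close to $e_1$ that each $v_l\cdot z_i$ increases strictly with $i$, and that $\mathbb P(v_l\cdot x\in I_i\text{ for all }l)>\nu_i-\eta$. If $d\ge2$, take no $v_l$ parallel to a facet normal of $Q$.

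For a small $r>0$, define
$$\mathcal C^i=\big\{(x,\tau):\ x\in Q,\ \ v_l\cdot x\in(1-\tau)I_i+\tau[v_l\cdot z_i-r,\ v_l\cdot z_i+r]\ \text{ for all }l\big\}.$$
The walls are the static facet hyperplanes of $Q$ and the moving endpoints of these intervals. For each $l$, the intervals stay disjoint at all times. So (W1) and (W3) hold, and each $\mathcal C^i$ is a channel.

The interiors of the slices $\mathcal C^i_0$ contain disjoint compact sets $E_i$ of mass greater than $\nu_i-2\eta$. The slices $\mathcal C^i_1$ shrink to $z_i$ as $r\to0$. Thus (18) holds when $\eta$, and then $r$, are small.

At time $1$, the walls are distinct hyperplanes that meet $\operatorname{int}\Omega$. Any target can be approximated in $W_2$ by a simple target with no atom on these hyperplanes. Add one small atom on each hyperplane, in $\operatorname{int}\Omega$ and off the others, and renormalize. The walls are pinned to the resulting target. The observation following (18) now gives the required density. ∎

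*Proof of Corollary 4.2.* Repeat the argument with $\rho=(1-\eta)\rho_G+\eta\tilde\rho$, where $\tilde\rho\in\mathcal R$. Let the target range over the probability densities in $L^1(\Omega)$. Lemma 8.1 again gives openness.

For density, take $\tilde\rho$ compactly supported with second moment less than $1$. Approximate the target in $L^1$ by a density bounded above and away from zero, and add small pinning atoms. In case (B), Proposition 4.3 allows $\rho_0=(1-\eta)\rho_G+\eta\tilde\rho$. We remove the mass $|\pi_T|$ from the second summand.

After fixing $T$, use Lemma 8.1 to replace the atoms of $\pi_T$ and of the target by narrow bumps. Baire's theorem completes the proof. ∎

*Proof of Theorem 5.1.* By Lemma 8.1 and Baire's theorem, it suffices to verify (18) for every open set $O$ that contains a point mass $\delta_y$. Since $d\ge2$, we may assume that $y$ lies on no line through two atoms. Pick distinct atoms $y_0,\dots,y_d$ and put $v_j=y_j-y$. These vectors are pairwise non-parallel.

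Choose $\mathbf n_j\in v_j^\perp$ such that:

- any $d$ of the $\mathbf n_j$ are linearly independent;
- $\mathbf n_j\cdot(y'-y_j)\ne0$ for every atom $y'\ne y_j$.

Each condition asks that a polynomial on $\prod_jv_j^\perp$ not vanish, so it suffices to satisfy each one separately. The second kind can be satisfied because $y'-y_j$ is not parallel to $v_j$.

For the first kind, label the $d$ indices $1,\dots,d$. Take $\mathbf n_1\in v_1^\perp\setminus v_d^\perp$. Extend it to an independent family $\mathbf n_1,\dots,\mathbf n_{d-1}$, which is possible because $\dim v_j^\perp=d-1$. Its span is a hyperplane different from $v_d^\perp$, so a suitable $\mathbf n_d$ exists.

The linear relation among $\mathbf n_0,\dots,\mathbf n_d$ has no zero coefficient. After changing signs, the origin is therefore interior to their convex hull. This property and the two conditions above persist for the unit vectors $\mathbf n_j^\eta\propto\mathbf n_j+\eta v_j$ when $\eta>0$ is small. Hence the walls
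$$\ell_j(x,\tau)=\mathbf n_j^\eta\cdot x-(1-\tau)R-\tau\,\mathbf n_j^\eta\cdot y_j,\qquad0\le j\le d,$$
are pinned to $P_*$.

They bound a channel whose initial slice contains the ball of radius $R$. Since $0<\mathbf n_j^\eta\cdot v_j=O(\eta)$, its final slice is a simplex of diameter $O(\eta)$ with $y$ in its interior. For large $R$ and small $\eta$, (18) holds. ∎

### 8.6 Discontinuity of the optimal field

*Proof of Proposition 6.1.* Suppose that $V$ is a continuous version of $V_*$ on the compact set $\operatorname{sprt}M$. Test the definition of $V_*$ against $\eta^{-1}\varphi(x)\mathbf 1_{\tau<\eta}$ with $\varphi$ continuous, and let $\eta\to0$. This gives $V(x,0)=\mathbb EX_1-x$ on $\operatorname{sprt}\mathbb P$.

Fix a unit vector $v$. Let $x_0$ and $x_1$ maximize $v\cdot x$ over $\operatorname{sprt}\mathbb P$ and $\operatorname{sprt}P_*$ respectively. For $0<\tau<1$, put $z_\tau=((1-\tau)x_0+\tau x_1,\tau)$. Any segment passing near $z_\tau$ has both endpoints nearly maximal in direction $v$. By continuity, $v\cdot V(z_\tau)=v\cdot(x_1-x_0)$.

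Letting $\tau\to0$ gives $v\cdot\mathbb EX_1=v\cdot x_1$. The mean of $v\cdot X_1$ thus equals its maximum for every $v$, so $P_*$ is a point mass $\delta_y$.

Then $V=y-x_0$ along the segment from each $x_0\in\operatorname{sprt}\mathbb P$. All these segments end at $(y,1)$, and continuity there forces $\mathbb P$ to be a point mass. ∎

## References

[1] H. Yang. A mathematical framework for learning probability distributions. arXiv:2212.11481, 2022.

[2] M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

[3] X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[4] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[5] J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. *Transactions on Machine Learning Research*, 2024.

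[6] G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. Preprint, 2024.

[7] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

[8] R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846, 2026.

[9] E. Anand, A. Wang and M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301, 2026.

[10] K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bull. Amer. Math. Soc.* 36 (1999), 345–381.

[11] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26 (1977), 347–374.

[12] G. Mena, A. K. Kuchibhotla and L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.

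[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
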